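# A Short Proof of Shuffle Privacy Amplification for Random Population

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang et al. bounded the privacy of shuffled messages from a pure locally private randomizer when the number of participants is binomial and independent of the data. Their proof follows the clone analysis of Feldman, McMillan and Talwar, and needs a reduction to counts, a binomial likelihood computation, two tail bounds and a subsampling lemma. This work gives a proof whose only outside tool is Hoeffding's inequality. Relative to the midpoint of the two neighboring message distributions, the two outputs have densities $1+X$ and $1-X$, where $X$ is an average of bounded, centered, independent variables. Under the hypothesis of the original theorem, both of its formulas follow with the same constants and less than half the failure probability. The bounds for Poisson populations, populations with given mean and variance, and non-adaptive dummies take a few more lines each. We also show that the weaker threshold printed beside the second formula does not suffice on its own.**

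***Index Terms*—Differential privacy, privacy amplification, random population, shuffle privacy.**

## I. Introduction

In the shuffle model, users randomize their own data and the server receives the messages without the senders' names. Anonymity strengthens the local guarantee by an amount that depends on the size of the crowd [2], [3], [4], [5]. In mobile and edge computing that size is rarely known beforehand, so Wang et al. [1] studied amplification for a random population. Their main result, [1, Theorem 1], treats users who join independently. Their other single-message bounds follow the same pattern.

That pattern comes from the clone analysis [5], the simplest earlier proof we know of a bound of this strength. It has four stages:

a) *Reduction:* The randomizer is decomposed through binary randomized response [6], and a post-processing map recovers the shuffled messages from two counts.

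b) *Counting:* The likelihood ratio of an auxiliary pair of counts is computed from binomial coefficients.

c) *Tails:* One tail bound controls the number of clones and another controls their split. A union bound and a monotonicity argument join the two.

d) *Subsampling:* An amplification lemma [7] passes from the auxiliary pair to the actual one, and supplies the factor $\frac{e^{\epsilon_l}-1}{e^{\epsilon_l}+1}$.

In this work, we replace stages a), b) and d) by one change of measure, and stage c) by one use of Hoeffding's inequality. Let $\omega$ be the midpoint of the two possible message distributions of the protected user. These distributions have densities $1+f$ and $1-f$ with respect to $\omega$, and local privacy gives $|f|\le\frac{e^{\epsilon_l}-1}{e^{\epsilon_l}+1}$. Shuffling replaces $f$ by its average over all messages drawn from $\omega$, and this average concentrates.

The results below assume a pure $\epsilon_l$-locally private randomizer and data-independent participation.

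I. We prove [1, Theorem 1] from scratch, both for the counts in its statement and for the shuffled messages themselves (Lemma 1 and Theorem 1).

II. We derive [1, Theorems 2–4] from the same lemma, under their hypotheses and with one apparent misprint corrected (Theorems 2–4).

III. We show that the second formula of [1, Theorem 1] can fail if the theorem's standing hypothesis is replaced by the weaker threshold printed next to it (Proposition 1).

Section II discusses earlier work and Section III fixes notation. Section IV contains the proof. Section V treats dummies, and Section VI concludes.

## II. Related Works

### A. Clones and Blankets

Amplification by shuffling was established by Erlingsson et al. [2] and Cheu et al. [3]. Our proof combines ideas from two later analyses.

The first is the *privacy blanket* of Balle et al. [4]. They extract a component common to all message distributions and express the privacy loss through a sum of independent variables. They then apply Hoeffding's inequality and average over the number of blanket messages. We follow this plan. For a general randomizer, their estimate has order $e^{\epsilon_l}/\sqrt n$ when $\epsilon_l>1$, which is too weak for the theorem considered here.

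The second is the *clone* analysis of Feldman et al. [5], which reaches the order $e^{\epsilon_l/2}/\sqrt n$. The observation that every user samples from the midpoint $\omega$ with probability $e^{-\epsilon_l}$ is theirs. They go on to split $\omega$ into two components and count the samples from each. Our change is to leave $\omega$ whole and use it as the blanket. We have not found this combination in the literature.

### B. Likelihood Ratios and Finer Bounds

The likelihood ratio for one exceptional sample shuffled among identically distributed ones is an average. This identity underlies [4], appears in Girgis et al. [8], and is stated explicitly by Shvets [9]. Takagi and Liew [10] take either the blanket or a single input's message distribution as the reference measure. Finer, mechanism-dependent bounds are given in [10], [11], [12], and we do not try to match them.

## III. Preliminaries

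Throughout, $\epsilon_l>0$ and $0<\delta\le1$. Curly brackets denote multisets. Table I lists the notation.

TABLE I
NOTATION

| Symbol | Meaning |
|---|---|
| $n'$, $N$ | Numbers of potential and of actual participants |
| $p$ | $e^{-\epsilon_l}$ |
| $\theta$ | $(e^{\epsilon_l}-1)/(e^{\epsilon_l}+1)$ |
| $L$ | $\log(4/\delta)$ |
| $C$ | Number of clones; given $N$, it is $Binomial(N-1,p)$ |

### A. Differential Privacy

*Definition 1 (Indistinguishability).* Random variables $U$ and $V$ are $(\epsilon,\delta)$-indistinguishable if $\Pr[U\in S]\le e^\epsilon\Pr[V\in S]+\delta$ for every measurable $S$, and the same holds with $U$ and $V$ exchanged.

*Definition 2 (Local privacy).* A randomizer $K$ is $\epsilon_l$-locally private if its output distributions satisfy $K(x)\ge p\,K(x')$, as measures, for all inputs $x,x'$.

### B. Hoeffding's Inequality

If $m$ independent random variables have mean zero and lie in $[-\theta,\theta]$, then for $t>0$ their average exceeds $\theta t$ with probability at most $e^{-mt^2/2}$ [13].

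## IV. Single-Message Amplification With Random Population

### A. Problem Formulation

User 1 participates and holds either $a$ or $b$. Every other user $i$ holds a fixed value $x_i$. The set of participants has size $N$, and is independent of user 1's value and of the randomizers' coins. We compare two pairs of random variables.

*The message pair.* Each participant applies an $\epsilon_l$-locally private randomizer $K$. Let $T_a$ and $T_b$ be the multisets of messages when user 1 holds $a$ and $b$, respectively.

*The count pair.* Given $C$, draw $A\sim Binomial(C,\frac12)$. Independently, draw $B\sim Bernoulli(\frac{e^{\epsilon_l}}{e^{\epsilon_l}+1})$. Put
$$P=(A+B,\;C-A+1-B),\qquad Q=(A+1-B,\;C-A+B).$$

The theorems of [1] concern the count pair and pass to the message pair through the clone reduction. We handle both directly, as instances of one experiment.

*Definition 3 (Midpoint experiment).* Let $K_a,K_b$ be distributions with $K_a\ge pK_b$ and $K_b\ge pK_a$, and let $\omega=(K_a+K_b)/2$. Draw $C$ together with any side information $Z$. Independently of these and of each other, draw $Y_1,Y_2,\ldots$ from $\omega$, and draw $Y_0$ from either $K_a$ or $K_b$. The output is a fixed function of $Z$ and the multiset $\{Y_0,\ldots,Y_C\}$.

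For the count pair, let $K_a$ and $K_b$ be the laws of $B$ and $1-B$. Then $\omega$ is a fair bit, and the output is the numbers of ones and zeros.

For the message pair, let $K_a=K(a)$ and $K_b=K(b)$. Local privacy gives $K(x_i)\ge p\omega$, so $K(x_i)=p\omega+(1-p)W_i$ for some distribution $W_i$. Thus each other participant samples from $\omega$ with probability $p$, and from $W_i$ otherwise. Let $C$ count the participants of the first kind, and let $Z$ collect the messages of the second kind. The output is the union of $Z$ and $\{Y_0,\ldots,Y_C\}$.

### B. The Midpoint Bound

*Lemma 1.* For $0<t<1$, the two outputs of a midpoint experiment are $(\log\rho,\Delta)$-indistinguishable, where
$$\rho=1+\theta\,\frac{2t}{1-t},\qquad \Delta=\theta\,\mathbb E\min\left\{1,\;2e^{-(C+1)t^2/2}\right\}.$$

*Proof.* Write $K_a=(1+f)\omega$ and $K_b=(1-f)\omega$. Then $\int f\,d\omega=0$, and the inequalities $1\pm f\ge p(1\mp f)$ give $|f|\le\theta$. Take all expectations in the hybrid experiment where $Y_0$ is also drawn from $\omega$, and put
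$$X=\frac1{C+1}\sum_{i=0}^{C}f(Y_i).$$

Let $S$ be an event determined by the output. Its probabilities in the two actual experiments are $\mathbb E[\mathbf 1_S(1\pm f(Y_0))]$. Given $(C,Z)$, the variables $Y_0,\ldots,Y_C$ are i.i.d. and $\mathbf 1_S$ is symmetric in them. So $f(Y_0)$ may be replaced by $X$:
$$\Pr\nolimits_a[S]=\mathbb E[\mathbf 1_S(1+X)],\qquad \Pr\nolimits_b[S]=\mathbb E[\mathbf 1_S(1-X)].\tag{1}$$

The quantity $(1+X)-\rho(1-X)=2X-(\rho-1)(1-X)$ is always at most $2X$. When $X\le\theta t$, it is at most $2\theta t-(\rho-1)(1-t)=0$. Hence
$$\Pr\nolimits_a[S]-\rho\Pr\nolimits_b[S]\le\mathbb E\left[2X\,\mathbf 1_{X>\theta t}\right].$$

Given $C$, the right side is at most $2\theta e^{-(C+1)t^2/2}$, by $X\le\theta$ and Hoeffding's inequality. It is also at most $\mathbb E[\,|X|\mid C\,]\le\theta$, because $X$ has conditional mean zero. Average over $C$, and repeat with $a$ and $b$ exchanged. □

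The privacy level in [1] is, for $\Omega>2L$,
$$\epsilon(\Omega)=\log\left(1+\theta\cdot\frac{2\sqrt{\Omega L/2}+1}{\Omega/2-\sqrt{\Omega L/2}}\right).$$
The choice $t=\sqrt{2L/\Omega}<1$ in Lemma 1 gives exactly this expression without the $+1$ in the numerator. For this $t$ we therefore have
$$\log\rho\le\epsilon(\Omega),\qquad \Delta=\theta\,\mathbb E\min\left\{1,\;2e^{-(C+1)L/\Omega}\right\}.\tag{2}$$

### C. Binomial Population

*Theorem 1 (cf. [1, Theorem 1]).* Let $N-1\sim Binomial(n'-1,\alpha)$ and $\nu=n'\alpha p$. Suppose that
$$\Omega=\nu-\sqrt{3\nu L}>2L.$$
Then the count pair and the message pair are each $(\epsilon_c,\theta\delta/2)$-indistinguishable, and hence $(\epsilon_c,\delta)$-indistinguishable, for both
$$\epsilon_c=\epsilon(\Omega)\qquad\text{and}\qquad\epsilon_c=\log\left(1+\theta\left(8\sqrt{\frac L\nu}+\frac8\nu\right)\right).$$

*Proof.* Since $C\sim Binomial(n'-1,\alpha p)$, every $z\in[0,1]$ satisfies
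$$\mathbb E z^{C+1}=z\bigl(1-\alpha p(1-z)\bigr)^{n'-1}\le\bigl(1-\alpha p(1-z)\bigr)^{n'}\le e^{-\nu(1-z)}.\tag{3}$$
Take any $w$ with $2L<w\le\nu-L$, and apply Lemma 1 with $t=\sqrt{2L/w}$. By (3) with $z=e^{-L/w}$, and by $1-e^{-y}\ge y/(1+y)$,
$$\Delta\le2\theta e^{-\nu(1-e^{-L/w})}\le2\theta e^{-\nu L/(w+L)}\le2\theta e^{-L}=\theta\delta/2.\tag{4}$$

For the first formula, take $w=\Omega$ and use (2). This is allowed because $\nu>2L$ implies $\sqrt{3\nu L}\ge L$.

For the second, take $w=\nu-L$ and put $r=\nu/L$, so that $t=\sqrt{2/(r-1)}$. It suffices to show $2t/(1-t)\le8/\sqrt r$, which rearranges to $7r-8\sqrt r\ge24$. The hypothesis reads $r>2+\sqrt{3r}$, and it forces $\sqrt r>5/2$. Thus
$$7r-8\sqrt r>14+(7\sqrt3-8)\sqrt r>14+4\cdot\tfrac52=24.\qquad\square$$

In [1], the second formula is introduced as a special case, with the condition $\nu\ge3L$. That condition already follows from $\Omega>2L$. Theorem 1 keeps the hypothesis $\Omega>2L$ for both formulas, and the Appendix shows that the second is false under $\nu\ge3L$ alone.

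*Remark (Adaptive randomizers).* Theorem 3.1 of [5] concerns $n$ users assigned to slots by a uniform permutation. Slot $j$ applies an $\epsilon_l$-locally private randomizer that may depend on earlier messages. Our proof covers this setting too.

Define $\omega_j$ and $f_j$ in each slot, given the earlier messages, and toss the users' $p$-coins in advance. Condition on the set $I$ of slots held by user 1 and the clones, and on the occupants of the other slots. User 1's slot is then uniform on $I$, and the hybrid transcript does not depend on it. So (1) holds with $X=|I|^{-1}\sum_{j\in I}f_j$.

The summands are martingale differences in $[-\theta,\theta]$, for which the bound of Section III-B still holds [14]. Lemma 1 follows, and so does Theorem 1 with $n'=n$ and $\alpha=1$. The hypothesis $np\ge16\log(2/\delta)$ of [5] gives $\nu\ge8L$, and hence $\Omega>2L$. The second formula is then the bound of [5].

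### D. Poisson Population

*Theorem 2 (cf. [1, Theorem 2]).* Let $N-1\sim Poisson(\lambda)$ and $\nu=\lambda p$. If $\Omega=\nu-\sqrt{2\nu\log(2/\delta)}>2L$, then both pairs are $(\epsilon(\Omega),\theta\delta/2)$-indistinguishable.

*Proof.* Here $C\sim Poisson(\nu)$, so $\mathbb Ez^{C+1}\le e^{-\nu(1-z)}$ as in (3). Also $2\log(2/\delta)\ge L$ and $\nu\ge L$, so $\Omega\le\nu-L$. Apply (2) and (4) with $w=\Omega$. □

### E. Population With Given Mean and Variance

*Theorem 3 (cf. [1, Theorem 3]).* Let $N-1$ have mean $\mu$ and variance $\tau^2$. If
$$\Omega=p\mu-p\sqrt{2\bigl(\mu(e^{\epsilon_l}-1)+\tau^2\bigr)/\delta}>2L,$$
then both pairs are $(\epsilon(\Omega),\theta\delta)$-indistinguishable.

*Proof.* The variable $C$ has mean $p\mu$ and variance $p(1-p)\mu+p^2\tau^2$. Thus $\Omega=\mathbb EC-\sqrt{2\operatorname{Var}(C)/\delta}$, and Chebyshev's inequality gives $\Pr[C<\Omega]\le\delta/2$. By (2), $\Delta\le\theta(\delta/2+2e^{-L})=\theta\delta$. □

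## V. Non-Adaptive Dummies

Suppose the shuffler adds $k$ independent outputs of $K$ on fixed inputs. They act as $k$ extra participants, so given $N$ we now have $C\sim Binomial(N-1+k,p)$.

*Theorem 4 (cf. [1, Theorem 4]).* In each case below, if $\Omega>2L$, then both pairs are $(\epsilon(\Omega),\theta\delta)$-indistinguishable.

a) $N-1\sim Binomial(n'-1,\alpha)$, with $\nu=p(n'\alpha+k)$ and $\Omega=\nu-\sqrt{3\nu L}$.

b) $N-1\sim Poisson(\lambda)$, with $\nu=p(\lambda+k)$ and $\Omega=\nu-\sqrt{p(4\lambda+2k)\log(2/\delta)}$.

c) $\Pr[N-1<n_0]\le\delta/4$, with $\nu=p(n_0+k)>0$ and $\Omega=\nu-\sqrt{2\nu\log(2/\delta)}$.

d) $N-1$ has mean $\mu$ and variance $\tau^2$, and $\Omega$ is as in Theorem 3 with $\mu+k$ in place of $\mu$.

*Proof.* In a)–c), the subtracted square root is at least $\sqrt{\nu L}\ge L$, so $\Omega\le\nu-L$.

The dummies multiply $\mathbb Ez^{C+1}$ by $(1-p(1-z))^k\le e^{-kp(1-z)}$. In a) and b) we therefore have $\mathbb Ez^{C+1}\le e^{-\nu(1-z)}$, and (2) and (4) apply.

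In c), the same bound holds conditionally on any value of $N$ with $N-1\ge n_0$. These values contribute at most $\theta\delta/2$ to $\Delta$, by (4). The remaining values contribute at most $\theta\delta/4$.

Case d) is Theorem 3 applied to $N+k$. □

With the tail conventions of [1, Table II], case c) contains two cases of [1, Theorem 4]. The sub-Gaussian case has $n_0=\mu-\sqrt{\tau^2L}$, and the $(\alpha,\beta)$-sub-exponential case has $n_0=\mu-\log(4\alpha/\delta)/\beta$. The printed formula for the latter appears to lack a fraction bar, and we read it by analogy with the former.

## VI. Conclusion

This work reproved the binomial amplification theorem of [1] from the identity (1), Hoeffding's inequality and the generating function of the number of clones. The same lemma gave the Poisson, mean–variance and non-adaptive dummy bounds.

*Discussion:* Lemma 1 places no condition on the distribution of $N$, so a new population model requires only an estimate of one expectation. The argument uses pure local privacy. It does not address approximate local privacy or the multi-message protocols of [1].

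## Appendix: The Threshold $\nu\ge3L$

*Proposition 1.* There are parameters with $\nu=3L$ for which the count pair is not $(\epsilon_c,\delta)$-indistinguishable, where $\epsilon_c$ is given by the second formula of Theorem 1.

*Proof.* For an integer $j\ge3$, take $e^{\epsilon_l}=100$, $\alpha=1$, $n'=800j$ and $\delta=4e^{-8j/3}$. Then $\nu=8j=3L$ and $e^{\epsilon_c}\le1+8/\sqrt3+1/j<6$.

Let $S$ be the event that the counts equal $(7j,j)$. On $S$ we have $X=\frac{99}{101}\cdot\frac34=\frac{297}{404}$. By (1),
$$\Pr\nolimits_a[S]-6\Pr\nolimits_b[S]=\frac{59}{404}\,\Pr[C=8j-1]\binom{8j}{j}2^{-8j}.$$

A mode of $Binomial(m,q)$ has probability at least $1/(m+1)$. Now $8j-1$ is a mode of $C\sim Binomial(800j-1,\frac1{100})$, and $j$ is a mode of $Binomial(8j,\frac18)$. The right side is therefore at least
$$\frac{59}{404}\cdot\frac{(4^8/7^7)^j}{800j\,(8j+1)}.$$
Since $4^8/7^7>0.079$ and $e^{-8/3}<0.07$, this exceeds $\delta$ for all large $j$. □
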